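# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR THE MULTISTAGE DISCREPANCY METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Jaćimović and Vasiljev on the discrepancy method for multistage minimization with inexact data, with the misprints in its statement corrected. For a solvable, strongly consistent problem and parameters matched to the error level, we obtain their error estimates with the same constants. Under their additional conditions of compactness, semicontinuity and decay of the parameters, we obtain convergence. The proof follows a single exact solution through the stages.

*Key words and phrases:* multistage minimization, lexicographic problem, regularization, discrepancy method.

Let $f_1,\dots,f_p,g_1,\dots,g_s$ be real functions on a subset $X_0$ of a metric space $(\mathcal M,\rho)$. The multistage minimization problem starts from the feasible set

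$$X_{0*}=\{x\in X_0:\ g_j(x)\le0,\ j=1,\dots,m;\ \ g_j(x)=0,\ j=m+1,\dots,s\}\tag{1}$$

and minimizes each criterion over the minimizers of the preceding one:

$$f_{k*}=\inf_{X_{k-1*}}f_k,\qquad X_{k*}=\{x\in X_{k-1*}:\ f_k(x)=f_{k*}\},\qquad k=1,\dots,p.\tag{2}$$

Such problems, also called lexicographic, are treated in [**2**, **3**]. Small errors in the data may change their solutions greatly, so they need regularization; see [**4**, **5**], and [**6**, **7**] for the general theory.

Fix a function $\Omega:X_0\to[0,\infty)$. It is a *$\rho$-stabilizer* if every sequence in $X_0$ on which $\Omega$ is bounded has a subsequence converging in $\mathcal M$. For an error level $\delta>0$ put $e(x)=\delta(1+\Omega(x))$. The available data are functions $f_{i\delta}$, $g_{j\delta}$ with

$$|f_{i\delta}(x)-f_i(x)|\le e(x),\qquad |g_{j\delta}(x)-g_j(x)|\le e(x),\qquad x\in X_0,\tag{3}$$

for all $i,j$. Write $g_j^+=\max\{g_j,0\}$ for $j\le m$ and $g_j^+=|g_j|$ for $j>m$, and define $g_{j\delta}^+$ likewise.

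The discrepancy method of [**1**] has positive parameters $\theta_k,\mu_k,\varepsilon_k$ depending on $\delta$. It starts from

$$W_0=\{x\in X_0:\ g_{j\delta}^+(x)\le e(x),\ j=1,\dots,s\}$$

and, for $k=1,\dots,p$, forms

$$\begin{aligned}
f_{k*}(\delta)&=\inf_{W_{k-1}}(f_{k\delta}+\theta_k\Omega),& V_k&=\{x\in W_{k-1}:\ f_{k\delta}(x)\le f_{k*}(\delta)+\mu_k\},\\
\Omega_{k*}(\delta)&=\inf_{V_k}\Omega,& W_k&=\{x\in V_k:\ \Omega(x)\le\Omega_{k*}(\delta)+\varepsilon_k\},
\end{aligned}\tag{4}$$

where $\inf\varnothing=+\infty$. Thus $W_0\supseteq V_1\supseteq W_1\supseteq\dots\supseteq V_p\supseteq W_p$. We write $W_k(\delta)$ when $\delta$ varies.

Jaćimović and Vasiljev [**1**, Theorem 1], extending the one-stage method of [**8**], proved error estimates and convergence for (4). We know of no other proof of their theorem. Related one-stage results are in [**9**, **10**]. In this note we reduce the estimates to one fact: an exact solution with a nearly least value of $\Omega$ belongs to every $V_k$. Comparison with such solutions already occurs in [**1**], and the closing compactness argument is the standard one [**1**, **6**, **7**, **10**]. What is new is the reduction, which makes the auxiliary sets and the joint induction of [**1**] unnecessary (see Remark 1).

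Put

$$\Omega_*=\inf_{X_{p*}}\Omega,\qquad X_{p**}=\{x\in X_{p*}:\ \Omega(x)=\Omega_*\},\qquad \beta_i(t)=(2\delta+\theta_i)t+2\delta+\mu_i+\delta\varepsilon_i .$$

**THEOREM.** *Suppose that:*

1) *The sets $X_{0*},\dots,X_{p*}$ are nonempty, so that all $f_{k*}$ are finite, and the problem is strongly consistent: there are constants $\lambda_{kj}\ge0$, $\mu_{ki}\ge0$ such that, for $k=1,\dots,p$,*

$$f_{k*}\le f_k(x)+\sum_{j=1}^s\lambda_{kj}g_j^+(x)+\sum_{i<k}\mu_{ki}\max\{f_i(x)-f_{i*},0\},\qquad x\in X_0.\tag{5}$$

2) *The approximate data satisfy* (3).

3) *With $|\lambda_k|_1=\sum_j\lambda_{kj}$, the parameters satisfy*

$$\theta_k\ge\delta(1+2|\lambda_k|_1),\qquad k=1,\dots,p,\tag{6}$$

$$\mu_k>\delta(2+\Omega_*+2|\lambda_k|_1)+\sum_{i<k}\mu_{ki}\beta_i(\Omega_*),\qquad k=1,\dots,p,\tag{7}$$

$$\varepsilon_k>\Omega_*-\Omega_{k*}(\delta),\qquad k=1,\dots,p-1.\tag{8}$$

*Then, for $k=1,\dots,p$, the value $f_{k*}(\delta)$ is finite, the sets $V_k$ and $W_k$ are nonempty, and every $x\in W_k$ satisfies*

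$$\Omega(x)\le\Omega_*+\varepsilon_k,\tag{9}$$

$$g_j^+(x)\le2\delta(1+\Omega_*+\varepsilon_k),\qquad j=1,\dots,s,\tag{10}$$

$$-2\delta|\lambda_k|_1(1+\Omega_*+\varepsilon_k)-\sum_{i<k}\mu_{ki}\beta_i(\Omega_*)\le f_k(x)-f_{k*}\le\beta_k(\Omega_*).\tag{11}$$

*Let* 1)–3) *hold for all $\delta>0$, and suppose also that:*

4) *$X_0$ is closed, the functions $f_i$ and $g_j^+$ are lower semicontinuous on $X_0$, $\Omega$ is a $\rho$-stabilizer, and*

$$\lim_{\delta\to+0}\max_k\,(\theta_k+\mu_k)=0,\qquad\sup_{\delta>0}\max_k\varepsilon_k<\infty.\tag{12}$$

*Then, for $k=1,\dots,p$,*

$$\lim_{\delta\to+0}\sup_{x\in W_k(\delta)}|f_k(x)-f_{k*}|=0,\qquad\lim_{\delta\to+0}\sup_{x\in W_k(\delta)}\rho(x,X_{k*})=0.\tag{13}$$

*Suppose, in addition to* 1)–4), *that:*

5) *$\Omega$ is lower semicontinuous on $X_0$, and $\varepsilon_p\to0$ as $\delta\to+0$.*

*Then $X_{p**}\ne\varnothing$ and*

$$\lim_{\delta\to+0}\sup_{x\in W_p(\delta)}|\Omega(x)-\Omega_*|=0,\qquad\lim_{\delta\to+0}\sup_{x\in W_p(\delta)}\rho(x,X_{p**})=0.\tag{14}$$

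This is Theorem 1 of [**1**] with its misprints corrected. In condition (9) there, the sum runs to $s$ instead of $k-1$, and $2\delta\mu_i$ stands for $2\delta+\mu_i$. In formula (17) there, the index $k$ stands for $p$. The corrected forms are the ones used in the proof in [**1**], and Remark 2 shows that the printed forms fail.

**PROOF.** Fix $\delta$. The inequalities (7), (8) are strict, so they remain true when $\Omega_*$ is replaced by any sufficiently close number $t$. Choose $y\in X_{p*}$ for which $t=\Omega(y)$ is such a number. Then $f_i(y)=f_{i*}$ for all $i$. Since $|g_{j\delta}^+-g_j^+|\le e$, we have $y\in W_0$ and

$$g_j^+(x)\le2e(x),\qquad x\in W_0.\tag{15}$$

Whenever $y\in V_i$, the point $y$ is admissible in both infima of stage $i$. Each $x\in W_i$ then satisfies $\Omega(x)\le t+\varepsilon_i$ and $f_{i\delta}(x)\le f_{i\delta}(y)+\theta_it+\mu_i$. Hence, by (3),

$$\Omega(x)\le t+\varepsilon_i,\qquad f_i(x)-f_{i*}\le\theta_it+\mu_i+e(y)+e(x)\le\beta_i(t),\qquad x\in W_i.\tag{16}$$

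We claim that $y\in V_k$ for $k=1,\dots,p$. Assume that $y\in V_i$ for all $i<k$. Then $y\in W_{k-1}$: this is known for $k=1$, and follows from (8) for $k>1$. Any $x\in W_{k-1}$ lies in all the earlier sets, so substituting (15) and (16) into (5) gives

$$f_{k*}-f_k(x)\le2|\lambda_k|_1e(x)+\sum_{i<k}\mu_{ki}\beta_i(t),\qquad x\in W_{k-1}.\tag{17}$$

Using (3) and (17), then (6), then (7), we get

$$\begin{aligned}
f_{k\delta}(y)-f_{k\delta}(x)-\theta_k\Omega(x)
&\le e(y)+(1+2|\lambda_k|_1)e(x)-\theta_k\Omega(x)+\sum_{i<k}\mu_{ki}\beta_i(t)\\
&\le\delta(2+t+2|\lambda_k|_1)+\sum_{i<k}\mu_{ki}\beta_i(t)\ \le\ \mu_k .
\end{aligned}$$

Since $x\in W_{k-1}$ is arbitrary, $f_{k\delta}(y)\le f_{k*}(\delta)+\mu_k$. Thus $y\in V_k$, and the claim is proved.

The membership $y\in V_k$ shows that $f_{k*}(\delta)$ and $\Omega_{k*}(\delta)$ are finite, and then $W_k\ne\varnothing$ because $\varepsilon_k>0$. On $W_k$ we have $e(x)\le\delta(1+t+\varepsilon_k)$, so (15)–(17) give (9)–(11) with $t$ in place of $\Omega_*$. The sets $W_k$ do not depend on $y$, and we may let $t\to\Omega_*$. This proves (9)–(11).

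Now assume 4). By (12), both bounds in (11) tend to zero, which is the first relation in (13). Take any $\delta_n\to+0$ and $x_n\in W_k(\delta_n)$. By (9) and (12) the values $\Omega(x_n)$ are bounded, so after passing to a subsequence $x_n\to\bar x\in X_0$. Since $x_n\in W_i(\delta_n)$ for $i\le k$, semicontinuity and (10), (11) give $g_j^+(\bar x)=0$ for all $j$ and $f_i(\bar x)\le f_{i*}$ for $i\le k$. By (1), (2), this means that $\bar x\in X_{k*}$. If 5) holds and $k=p$, then (9) also gives

$$\Omega_*\le\Omega(\bar x)\le\liminf\Omega(x_n)\le\limsup\Omega(x_n)\le\Omega_*,$$

so $\bar x\in X_{p**}$ and $\Omega(x_n)\to\Omega_*$.

Thus no choice of $\delta_n$, $x_n$ keeps $\rho(x_n,X_{k*})$ above a positive constant. Under 5) and for $k=p$, the same is true of $|\Omega(x_n)-\Omega_*|$ and $\rho(x_n,X_{p**})$. These are the remaining relations in (13) and (14). ∎

**REMARK 1.** The induction in [**1**] carries six assertions at once: the nonemptiness of $V_k$, a bound for $\Omega_{k*}(\delta)$, the inclusion of an auxiliary set in $W_k$, and the three estimates. It uses a family of auxiliary sets with an explicit threshold (formulas (22), (23) there), separate lower bounds for $f_{k*}(\delta)$ (formulas (21), (24)), and two passages to the limit at each stage. The first stage is treated separately.

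Above, the induction carries only the statement $y\in V_k$ and includes the first stage. Its step is a comparison of two points, and the limit in $t$ is taken once, after the induction. The argument also shows that $V_p$ contains every solution $y$ for which (7), (8) hold, even non-strictly, with $\Omega(y)$ in place of $\Omega_*$.

**REMARK 2.** The following example shows that the bound in (7) cannot be lowered in general. Fix $\delta$, and let $p=2$, $m=s=1$, $X_0=\{y,z\}$. Take $t\ge0$ and

$$\lambda_{11}=0,\quad\lambda_{21}=\lambda\ge0,\quad\mu_{21}=\kappa>0,\quad\theta_1=\delta,\quad\theta_2=\delta(1+2\lambda),\quad\mu_1>\delta(2+t),\quad\varepsilon_1>\varepsilon_2>0.$$

Define the exact data by $\Omega(y)=t$, $g_1(y)=f_1(y)=f_2(y)=0$ and

$$\Omega(z)=t+\varepsilon_1,\qquad g_1(z)=2e(z),\qquad f_1(z)=\beta_1(t),\qquad f_2(z)=-2\lambda e(z)-\kappa\beta_1(t).$$

Define the approximate data by $g_{1\delta}=g_1/2$, $f_{i\delta}(y)=e(y)$, $f_{i\delta}(z)=f_i(z)-e(z)$.

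Then $X_{2*}=\{y\}$, $\Omega_*=t$ and $W_1=\{y,z\}$. Conditions 1)–3) hold, except possibly (7) for $k=2$. For $k=1$, the point $z$ gives equality in (9), (10) and the upper bound of (11). Further, $f_{2*}(\delta)=-\delta(1+2\lambda)-\kappa\beta_1(t)$, so $y\in V_2$ exactly when

$$\mu_2\ge\delta(2+t+2\lambda)+\kappa\beta_1(t).$$

For any smaller positive $\mu_2$ we get $W_2=\{z\}$, and (9) fails for $k=2$. When $\delta\le1/2$ we have $2\delta\mu_1<2\delta+\mu_1$, so the misprinted condition of [**1**] admits such values of $\mu_2$.

Finally, $W_p$ cannot be replaced in (14) by an earlier set. Take $p=2$, $X_0=\{0,1\}$, $g_1=f_1=\Omega=0$, $f_2(x)=x$ and exact data. Then $W_1(\delta)=\{0,1\}$ for every $\delta$, whereas $X_{2**}=\{0\}$.
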